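\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}
\title{Counting the Switches of\\Neural Networks for Sparse Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Locally Competitive Algorithm (LCA) is a Hopfield-style network that solves $\ell_1$-regularized least squares by passing through a sequence of linear systems, with a switch whenever a node meets its threshold. Balavoine, Romberg and Rozell proved that the number of switches is finite under a margin condition, and observed in simulation that it is comparable to the number $N$ of nodes. We prove this linear law for compressed sensing with Gaussian dictionaries, at every fixed undersampling ratio, sparsity level, positive noise level and threshold. Started at rest, the network makes $(\kappa+o(1))N$ switches over its entire trajectory, for a deterministic constant $\kappa$. It converges at a speed independent of $N$ and reaches the exact final support within $O(\log N)$ time constants. No restricted isometry hypothesis can yield the linear law: there are dictionaries arbitrarily close to orthonormal on which the LCA makes $2^{N-4}$ switches.
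\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} approximation describes a signal by a few elements of a large dictionary. It is a standard model of sensory coding~\cite{OF}, and it is the computation behind signal recovery in Compressed Sensing (CS)~\cite{CRT}. Its cost on digital hardware has motivated analog solvers. Prominent among these is the Locally Competitive Algorithm (LCA)~\cite{RJBO}, a recurrent network with one thresholding node per dictionary element.

The LCA is linear as long as no node crosses its threshold. Its crossings, or \emph{switches}, are therefore the counterpart of the pivots of an active-set method. Balavoine, Romberg and Rozell~\cite{BRR} proved that there are finitely many switches when no node of the solution lies on the threshold. In their simulations the count was of the order of the dictionary size, which they took as evidence that the network follows an efficient path.

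However, later analyses do not explain this observation. Finiteness arguments~\cite{BRR,Arts} give no bound on the count. Global convergence~\cite{Tang} and linear-exponential rates for related networks~\cite{CGDRB} control the distance to the solution, but a node near its threshold can cross it many times while barely moving. Under the Restricted Isometry Property (RIP), and for a large enough threshold, the size of the active set is bounded in~\cite{BRR13}, where it is noted that this does not bound the number of switches. Mean-field theory~\cite{CMW,CCM} describes typical nodes up to a small error on a fixed time interval, and a small error can hide any number of crossings. More is known for the homotopy path of the same optimization problem, which has exponentially many pieces in the worst case~\cite{MY} and admits smoothed bounds~\cite{LS,Sharma}. On that path an inactive variable has no effect on the others, so its entry times are level crossings of a conditionally Gaussian process, a fact used in~\cite{Sharma}. This fails for the LCA. Once a node has been active, it keeps receiving its own past output through the rest of the network.

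The main contribution of this paper is a proof of the linear law for Gaussian CS problems, with no assumption on the active sets that the network visits. Section~\ref{sec:conv} shows that the convergence speed does not depend on the dimension, and then that fast convergence and near-orthogonality are compatible with exponentially many switches. Section~\ref{sec:switch} contains the main result: the total number of switches divided by $N$ tends to a constant, and the last switch occurs by time $O(\log N)$. The proof finds, for each node and each time, a direction in which moving the node's dictionary element raises its state \emph{monotonically}, despite the feedback. The longer arguments are given in the appendices.

\section{Background}

This section fixes the random model, recalls the network, and derives the perturbation formulas used throughout.

\subsection{Sparse Approximation}

Given a dictionary $\Phi=[\Phi_1,\dots,\Phi_N]\in\R^{M\times N}$ and an input $y$, Basis Pursuit De-Noising is the program
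\begin{equation}
\min_a\ \tfrac12\norm{y-\Phi a}^2+\lambda\norm{a}_1 .
\label{eq:bpdn}
\end{equation}
Unmarked norms are Euclidean or operator norms. We write $a^*$ for the minimizer, $\G_*$ for its support, $r^*=y-\Phi a^*$ for the residual, and $u^*=a^*+\Phi^Tr^*$.

\begin{definition}
Fix $\beta,\sigma,\lambda>0$ and a bounded random variable $X$. In the \textbf{Gaussian model}, $M=\beta N$ and $y=\Phi x+w$, where all entries of $\Phi$, $x$ and $w$ are independent and are distributed as $\mathcal N(0,1/M)$, $X$ and $\mathcal N(0,\sigma^2)$ respectively.
\end{definition}

In this model $a^*$ is almost surely unique. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$. The letters $C,c$ denote positive constants that may depend on the model but not on $N$, and may change from line to line. We use the following description of the solution, from~\cite{BM} and~\cite[Thms.~3.3 and~F.1]{MM}.

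\begin{fact}\label{fact:lasso}
There are $\rho\in(0,1)$ and $\nu>0$ such that, in probability, $|\G_*|/M\to\rho$ and the empirical distribution of the entries of $a^*+\Phi^Tr^*/(1-|\G_*|/M)$ converges in Wasserstein-2 distance to the law of $X+\nu Z$, where $Z\sim\mathcal N(0,1)$ is independent of $X$.
\end{fact}

The entries of $u^*$ are obtained from these by a continuous piecewise linear map with slopes $1$ and $1-|\G_*|/M$. Their empirical distribution thus converges in Wasserstein-2 distance to a law without atoms. We record three properties.
\begin{itemize}
\item[(P1)] W.h.p., $\norm{\Phi}\le C$, $\max_n|\norm{\Phi_n}-1|=o(1)$, $\norm{u^*}\le C\sqrt N$, $\norm{u^*}_\infty=o(\sqrt N)$, and $\norm{y},\norm{r^*}\in[c\sqrt N,C\sqrt N]$.
\item[(P2)] For each $\eps>0$ there is $\eta\in(0,1)$ such that, w.h.p., at most $\eps N$ indices satisfy $\big||u_n^*|-\lambda\big|\le\eta$.
\item[(P3)] There are $\eps_0,c_0\in(0,1)$ such that, w.h.p., $\norm{\Phi v}^2\ge2c_0\norm v^2$ for all $v$ with at most $|\G_*|+3\eps_0N$ non-zero entries.
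\end{itemize}
The first two follow from Fact~\ref{fact:lasso}, standard Gaussian bounds and $\norm{\Phi^Tr^*}\ge\lambda|\G_*|^{1/2}$. For the third, take $\rho'\in(\rho,1)$. A fixed unit vector satisfies $\Prob(\norm{\Phi v}\le2\theta)\le(C\theta)^M$. The unit vectors with at most $\rho'M$ non-zero entries have a $(\theta/C)$-net of size at most $2^N(3C/\theta)^{\rho'M}$. For small $\theta$ the product of these two numbers tends to zero, which gives (P3).

\subsection{LCA Structure}

Let $T_\lambda(s)=\mathrm{sign}(s)\max(|s|-\lambda,0)$. Measuring time in units of the circuit's time constant, the LCA is
\begin{equation}
\dot u=-u+a+\Phi^Tr,\qquad a=T_\lambda(u),\qquad r=y-\Phi a .
\label{eq:lca}
\end{equation}
Its fixed point is $u^*$, and the objective in~\eqref{eq:bpdn} does not increase along trajectories~\cite{RJBO,BRR}. Node $n$ is \emph{active} when $|u_n|>\lambda$. Unless stated otherwise, the network starts \emph{at rest}, $u(0)=0$.

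\begin{definition}
A \textbf{switch} is a pair $(n,t)$ with $|u_n(t)|=\lambda$. Its \textbf{speed} is $|\dot u_n(t)|$. We write $S(I)$ for the number of switches with $t\in I$.
\end{definition}

Tangential contacts are counted, so every change of the active set is a switch. To obtain a limit for the count, we need one more known result. It is a special case of state evolution for first-order methods with Lipschitz coordinatewise maps~\cite{CMW} (see also~\cite{Yang}).

\begin{fact}\label{fact:se}
Let $u^0=0,u^1,\dots,u^k$ be the explicit Euler iterates of~\eqref{eq:lca}, with the step size and $k$ fixed. In the Gaussian model, the empirical distribution of $(u_n^0,\dots,u_n^k)$, $n=1,\dots,N$, converges weakly in probability to a deterministic limit.
\end{fact}

\subsection{LCA Node Dynamics}

Put $W=I-\Phi^T\Phi$. A \emph{gain} is a measurable diagonal matrix function $D(t)$ with entries in $[0,1]$. The velocity $\dot u$, and the difference of any two trajectories, solve
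\begin{equation}
\dot v=(-I+WD(t))\,v
\label{eq:lin}
\end{equation}
for a gain made of slopes of $T_\lambda$. Let $U(t,s)$, $t\ge s$, be the transition matrix of~\eqref{eq:lin}. The next lemma is a form of the contraction estimate of~\cite{Contr}.

\begin{lemma}\label{lem:U}
(i) For every gain, $\norm{U(t,s)}\le C$ and $\norm{U(t,s)-I}\le C(t-s)$.
(ii) If $D$ vanishes on $[s,t]$ outside a set $J$ with $\Phi_J^T\Phi_J\succeq c_0I$, then $\norm{U(t,s)}\le Ce^{-c_0(t-s)}$.
The constants depend only on $c_0\in(0,1)$ and a bound for $\norm\Phi$.
\end{lemma}

\begin{IEEEproof}
Suppose $\dot v=-v+(I-\Xi^2)Dv$ with $\Xi\succeq0$, and let $R=(I+\Xi)^{-1}$. Since $R^2(I-\Xi^2)=2R-I$,
\[
\tfrac12\tfrac{d}{dt}\norm{Rv}^2=-\norm{Rv-Dv}^2-v^T(D-D^2)v\le0 .
\]
Hence $\norm{v(t)}\le(1+\norm\Xi)\norm{v(s)}$. Taking $\Xi^2=\Phi^T\Phi$ gives (i). In (ii), $e^{c_0t}v_J$ solves an equation of the same form in the time variable $(1-c_0)t$, with $\Xi^2=(\Phi_J^T\Phi_J-c_0I)/(1-c_0)$. The other coordinates are then bounded by integrating~\eqref{eq:lin}.
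\end{IEEEproof}

From Lemma~\ref{lem:U} and the monotonicity of the objective, a trajectory from rest satisfies
\begin{equation}
\norm{r}\le\norm y,\qquad\norm{\dot u}+\norm{\dot r}\le C\norm y,\qquad\norm{\ddot u}\le C\norm{\dot u}.
\label{eq:apriori}
\end{equation}
For a scalar function we write $\norm f_T=\max_{[0,T]}|f|$. We will use the elementary inequality
\begin{equation}
\norm f_T^2\le\frac1T\int_0^Tf^2+2\int_0^T|f\dot f| .
\label{eq:interp}
\end{equation}

\emph{Removing a column.} As in leave-one-out analyses of regression~\cite{EK}, a superscript $(n)$ refers to the problem in which $\Phi_n$ is replaced by zero, both in the dictionary and in $y$. In that problem node $n$ stays at zero, and everything is measurable with respect to $\F_n=\sigma(x,w,\Phi_m:m\ne n)$. Let $e_n$ be the $n$th coordinate vector, and set
\[
\xi_n=\Phi_n^Tr^{(n)},\qquad\Delta=u-u^{(n)} .
\]
Subtracting the two systems gives, for some gain,
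\begin{equation}
r-r^{(n)}=x_n\Phi_n-\Phi D\Delta,\qquad
\Delta(t)=\int_0^tU(t,s)\big[\xi_n(s)e_n+x_n\Phi^T\Phi_n\big]ds .
\label{eq:cavity}
\end{equation}
Consequently, on $[0,T]$,
\begin{equation}
\norm\Delta+\norm{\dot\Delta}+\norm{r-r^{(n)}}\le C_T(1+\norm{\xi_n}_T).
\label{eq:cavbound}
\end{equation}
Let $\mathcal R_n\in\F_n$ be the event that $\norm{\Phi^{(n)}}\le C$ and $\norm{y^{(n)}}\le C\sqrt N$. It holds for all $n$ under (P1). Given $\F_n$, the process $\xi_n$ is centered Gaussian. On $\mathcal R_n$, \eqref{eq:apriori} and~\eqref{eq:interp} give $\E[\norm{\xi_n}_T^2\mid\F_n]\le C_T$. By Gaussian concentration, $\max_n\norm{\xi_n}_T\le\log N$ w.h.p.

\emph{Moving a column.} A \emph{direction} for node $n$ is an $\F_n$-measurable unit vector $d\in\R^M$. Write
\[
\Phi_n=\Psi+z\,d/\sqrt M,\qquad\Psi\perp d .
\]
Then $z$ is standard normal and independent of $(\F_n,\Psi)$. Let $u(t;z)$ be the trajectory obtained by varying $z$, in both $\Phi$ and $y$, with everything else fixed. We always restrict to $|z|\le\ell_N=\lceil\log N\rceil$. Given one direction per node, w.h.p. all the actual values of $z$ lie in this range. Varying $z$ then changes $\Phi$ by $O(\log N/\sqrt N)$ and $\xi_n$ by $O(\log N)$. So, w.h.p., for all $n$, all such $z$ and all $t\le T$,
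\begin{equation}
\norm{u(t;z)-u^{(n)}(t)}+\norm{\dot u(t;z)-\dot u^{(n)}(t)}+\norm{r(t;z)-r^{(n)}(t)}\le C_T\log N .
\label{eq:line}
\end{equation}
Finally, for $z<z'$ the quotient $v=(u(\cdot;z')-u(\cdot;z))/(z'-z)$ satisfies $v(0)=0$ and
\begin{equation}
\dot v=(-I+WD)v+g\,e_n+\zeta,\qquad
g=\frac{d^Tr(\cdot;z')}{\sqrt M},\qquad
\zeta=\frac{x_n-a_n(\cdot;z')}{\sqrt M}\,\Phi^Td ,
\label{eq:resp}
\end{equation}
where $\Phi$ and $W$ are evaluated at $z$, and $D$ is a gain.

\section{Convergence Results}\label{sec:conv}

We first bound the time needed to approach the solution. We then show that a bound of this kind cannot by itself give a polynomial bound on the number of switches.

\subsection{Dimension-Free Convergence}

The proof below combines the energy function appearing in~\cite[Lemma~1]{BRR} with a restricted convexity argument of the kind used for~\eqref{eq:bpdn} in~\cite{BM,MM}.

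\begin{theorem}\label{th:rate}
In the Gaussian model, for every $R>0$ there are $C,c>0$ such that, w.h.p., every trajectory with $\norm{u(0)}\le R\sqrt N$ satisfies
\[
\norm{u(t)-u^*}\le Ce^{-ct}\norm{u(0)-u^*}\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{IEEEproof}
Let $p=u-a\in[-\lambda,\lambda]^N$, and let a tilde denote the deviation from the fixed point. The quantities $A_1=-\tilde p^Ta^*$ and $A_2=\tilde p^Ta$ are sums of non-negative terms. Define
\[
E=\tfrac12\norm a^2-\tfrac12\norm{a^*}^2-\tilde u^Ta^*=\tfrac12\norm{\tilde a}^2+A_1 .
\]
Its gradient in $u$ is $\tilde a$, so $E\le\frac12\norm{\tilde u}^2$. Since $\dot u=-\tilde p-\Phi^T\Phi\tilde a$,
\[
\dot E=-A_1-A_2-\norm{\Phi\tilde a}^2 .
\]
Take $\eta$ from (P2) with $\eps=\eps_0$, and let $J=\{n:|u_n^*|\le\lambda-\eta\}$. Then $A_2\ge\eta\norm{a_J}_1$. Let $h$ be $a_J$ with its $\lceil\eps_0N\rceil$ largest entries in absolute value set to zero. By Lemma~\ref{lem:U}(i), $\norm{a_J}_1\le\sqrt N\norm{\tilde u}\le CN$, and so
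\[
\norm h^2\le\norm{a_J}_1^2/(\eps_0N)\le CA_2 .
\]
Property (P3) applies to $\tilde a-h$ and gives $\norm{\tilde a}\le C(\norm{\Phi\tilde a}+\norm h)$. Therefore $E\le-C\dot E$, and $\norm{\tilde a(t)}\le e^{-ct}\norm{\tilde u(0)}$ for some $c\in(0,1)$. Integrating $\dot u=-\tilde u+W\tilde a$ completes the proof.
\end{IEEEproof}

\subsection{Exponentially Many Switches in the Worst Case}

\begin{theorem}\label{th:worst}
For every $\delta\in(0,1)$, $\lambda>0$ and $N\ge5$, there is an $N\times N$ dictionary with unit-norm columns and $\norm{\Phi^T\Phi-I}\le\delta$, and a non-empty open set of inputs, for which the LCA started at rest crosses its thresholds at least $2^{N-4}$ times.
\end{theorem}

These dictionaries satisfy the RIP of every order with constant $\delta$, and the network converges at speed $1-\delta$. The crossings have very small amplitude, so estimates of $\norm{u-u^*}$ do not detect them. Exponentially long transients are known for Hopfield networks built as binary counters~\cite{SO}. Here, in contrast, the objective is strongly convex. The proof, in Appendix~\ref{app:worst}, embeds the iterated tent map of~\cite{Tel} in a symmetric network.

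\section{Linear Number of Switches}\label{sec:switch}

In view of Theorem~\ref{th:worst}, a linear bound must use the randomness of the dictionary at arbitrarily small scales. Our main theorem does so along the whole trajectory.

\begin{theorem}\label{th:main}
In the Gaussian model, the LCA started at rest has the following properties.
\begin{enumerate}
\item There are events $\A_N$ with $\Prob(\A_N)\to1$ such that
\[
\E\big[S([t,\infty))\,\mathbf 1_{\A_N}\big]\le CNe^{-ct}\qquad\text{for all }t\ge0 .
\]
\item There is a deterministic $\kappa\in[\beta\rho,\infty)$ such that $S([0,\infty))/N\to\kappa$ in probability.
\item W.h.p., the active set equals $\G_*$ for all $t\ge C\log N$.
\end{enumerate}
\end{theorem}

Any continuous path from rest to $u^*$ has at least $|\G_*|\approx\beta\rho N$ switches. The path taken by the LCA is thus optimal up to a constant factor. The signal need not be recoverable, and the active set may exceed $M$ nodes during the transient.

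The proof rests on a deterministic version of Rice's formula~\cite{AW}.

\begin{lemma}\label{lem:count}
Let $Z$ and $I$ be compact intervals, and let $f$ and $\partial_tf$ be continuous on $Z\times I$. Suppose that $f(z',t)-f(z,t)\ge\gamma(z'-z)$ whenever $z<z'$, with $\gamma>0$. Then for every $\omega\ge0$,
\[
\int_Z\#\{t\in I:|f(z,t)|=\lambda,\ |\partial_tf(z,t)|\le\omega\}\,dz\le2\omega|I|/\gamma .
\]
\end{lemma}

\begin{IEEEproof}
On the closed set of times at which $f(\cdot,t)=\lambda$ has a root, the root $z(t)$ is unique and $\gamma|z(t')-z(t)|\le|f(z(t),t')-f(z(t),t)|$. So $z(\cdot)$ is Lipschitz, and $|\dot z(t)|\le|\partial_tf(z(t),t)|/\gamma$ almost everywhere on that set. By the area formula, the level $\lambda$ contributes the integral of $|\dot z|$ over the times where $|\partial_tf(z(t),t)|\le\omega$. The level $-\lambda$ is treated in the same way.
\end{IEEEproof}

To apply this lemma to $u_n(t;z)$, we need directions in which it is monotone.

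\begin{definition}
A direction \textbf{steers} node $n$ on $I$, with constant $\gamma>0$, if
\[
u_n(t;z')-u_n(t;z)\ge\gamma\min(t,1)\,(z'-z)\qquad\text{for all }t\in I\text{ and }-\ell_N\le z<z'\le\ell_N .
\]
\end{definition}

The next two lemmas show that three directions per node cover all times. They are proved in Appendices~\ref{app:early} and~\ref{app:late}, by different mechanisms. During the transient we have no control on the sign of the feedback, and we construct an input that grows fast enough to dominate it. At late times, the symmetry of $W$ makes the feedback non-negative up to a small error.

\begin{lemma}\label{lem:early}
For each $T\ge1$ there are constants $t_0\in(0,1)$ and $\gamma,C>0$, and two directions for each node, such that w.h.p. the following holds for all $n$. The first direction steers node $n$ on $[0,t_0]$ and the second steers it on $[t_0,T]$, with constant $\gamma$. Along either direction,
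\[
|\dot u_n(t;z)|\le Y_n+C|z|\qquad(t\le T,\ |z|\le\ell_N),
\]
where $Y_n\ge1$ is a function of the corresponding $(\F_n,\Psi)$ with $\E Y_n^2\le C$.
\end{lemma}

\begin{lemma}\label{lem:late}
There are constants $T\ge1$ and $\gamma,C>0$, and one direction for each node, such that w.h.p. the following holds for all $n$. The direction steers node $n$ on $[T,\infty)$ with constant $\gamma$, and for $t\ge T$ and $|z|,|z'|\le\ell_N$,
\[
\norm{\dot u(t;z)}\le C\sqrt Ne^{-c_0t},\qquad|\dot u_n(t;z')-\dot u_n(t;z)|\le C|z'-z| .
\]
\end{lemma}

For a given node and direction, these conclusions concern the whole segment $|z|\le\ell_N$. They define an event determined by $(\F_n,\Psi)$, and conditioning on that event leaves $z$ standard normal.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Take $T$ from Lemma~\ref{lem:late} and apply Lemma~\ref{lem:early} with this $T$. Let $\A_N$ be the event that (P1) and the conclusions of both lemmas hold, and that all $3N$ actual values of $z$ lie in $[-\ell_N,\ell_N]$. Divide this range into intervals $Z_j=[j,j+1]$. Let $\varphi_j^+$ and $\varphi_j^-$ be the maximum and minimum on $Z_j$ of the standard normal density $\varphi$.

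\emph{Early switches.} Fix a node and one of its two directions from Lemma~\ref{lem:early}. For $z\in Z_j$ its speed is at most $\omega_j=Y_n+C(|j|+1)$, so it cannot switch before time $\lambda/\omega_j$. On the rest of the relevant time interval, Lemma~\ref{lem:count} applies with $c/\omega_j$ in place of $\gamma$. The number of switches of speed at most $\omega$ therefore integrates over $Z_j$ to at most $C\omega_j\min(\omega,\omega_j)$. Multiply by $\varphi_j^+$, sum over $j$ and $n$, and take expectations. This gives
\begin{equation}
\E[S([0,T])\mathbf 1_{\A_N}]\le CN ,
\label{eq:early}
\end{equation}
and the bound $C\omega N$ if only switches of speed at most $\omega$ are counted.

\emph{Late switches.} Let $I=[t,t+1]$ with $t\ge T$, and let $\mathcal E_n$ be the event that the conclusions of Lemma~\ref{lem:late} hold for node $n$. Set
\[
\Omega_n(z)=\max_I|\dot u_n(\cdot;z)|,\qquad\omega_j=\max_{Z_j}\Omega_n,\qquad Q_n=\int_{-\ell_N}^{\ell_N}\Omega_n^2\varphi\,dz .
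\]
On $\mathcal E_n$ the function $\Omega_n$ is $C$-Lipschitz, so $Q_n\ge c\,\varphi_j^-\omega_j^2\min(1,\omega_j)$. Hence $\omega_j\le C(\varphi_j^-)^{-1/2}(Q_n^{1/3}+Q_n^{1/2})$. Since $\sum_j\varphi_j^+(\varphi_j^-)^{-1/2}\le C$, Lemma~\ref{lem:count} and Jensen's inequality give
\[
\E[S(I)\mathbf 1_{\A_N}]\le C\sum_n\big(q_n^{1/3}+q_n^{1/2}\big),\qquad q_n=\E[Q_n\mathbf 1_{\mathcal E_n}].
\]
Let $\mathcal B$ be the event that the actual trajectory satisfies $\norm{\dot u(s)}\le C\sqrt Ne^{-c_0s}$ for $s\ge T$. It contains $\mathcal E_n\cap\{|z|\le\ell_N\}$ for every $n$. Using~\eqref{eq:apriori}, where the bound on $\norm\Phi$ along the segment may be included in $\mathcal E_n$ and $\mathcal B$, we obtain
\[
\sum_nq_n\le\E\Big[\mathbf 1_{\mathcal B}\sum_n\max_I\dot u_n^2\Big]
\le\E\Big[\mathbf 1_{\mathcal B}\Big(\norm{\dot u(t)}+\int_I\norm{\ddot u}\Big)^2\Big]\le CNe^{-2c_0t}.
\]
By concavity, $\E[S(I)\mathbf 1_{\A_N}]\le CNe^{-2c_0t/3}$. Summing over unit intervals and using~\eqref{eq:early} proves part 1.

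\emph{The last switch.} By part 1 and Markov's inequality, w.h.p. there is no switch after time $C\log N$. Letting $t\to\infty$ in the steering inequality shows that $u_n^*$ is strictly increasing in $z$. Hence, almost surely on $\A_N$, no $|u_n^*|$ equals $\lambda$. The final active set is then $\G_*$, which proves part 3.

\emph{The limit.} Fix $T'>T+1$. We claim that the empirical law of the paths $u_n$ in $C^1[0,T']$ converges weakly in probability to a deterministic limit. For an Euler step $h$, interpolate the increments $(u^{j+1}-u^j)/h$ linearly and integrate from zero, obtaining a $C^1$ path $u^{[h]}$. Under (P1), the usual Euler estimate gives $\norm{\dot u-\dot u^{[h]}}\le C_{T'}h\sqrt N$, and both velocities are $C_{T'}\sqrt N$-Lipschitz. By~\eqref{eq:interp},
\[
\frac1N\sum_n\norm{u_n-u_n^{[h]}}_{C^1}^2\le C_{T'}h .
\]
For each $h$, the empirical law of the $u_n^{[h]}$ has a deterministic limit by Fact~\ref{fact:se}. The last display makes these limits Cauchy in the bounded-Lipschitz metric as $h\to0$, and the claim follows.

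Now fix $\omega>0$ and a continuous function $\chi(t,s)\in[0,1]$ that equals $1$ when $t\le T'-1$ and $s\ge\omega$, and vanishes when $t\ge T'-\frac12$ or $s\le\omega/2$. For $f\in C^1[0,T']$ with $f(0)=0$, let
\[
F(f)=\sum_{t:\,|f(t)|=\lambda}\chi(t,|\dot f(t)|).
\]
Only transversal crossings contribute, so $F$ is continuous. By Rolle's theorem, $F(u_n)\le2+(4/\omega)\int_0^{T'}|\ddot u_n|$. Thus $N^{-1}\sum_nF(u_n)^2$ is bounded under (P1), and $N^{-1}\sum_nF(u_n)$ converges in probability to a constant $\kappa(T',\omega)$.

The switches not fully counted by $F$ occur after time $T'-1$ or have speed at most $\omega$. Part 1 bounds the former. The latter were bounded above on $[0,T]$, and Lemma~\ref{lem:count} bounds them on $[T,T']$. Hence
\[
0\le\E\Big[\Big(S([0,\infty))-\sum_nF(u_n)\Big)\mathbf 1_{\A_N}\Big]\le CN\big(e^{-cT'}+\omega T'\big),
\]
with $C$ independent of $T'$ and $\omega$. As $T'\to\infty$ and $\omega T'\to0$, the constants $\kappa(T',\omega)$ therefore converge to a finite $\kappa$, and $S([0,\infty))/N\to\kappa$ in probability. Each node of $\G_*$ switches at least once, so $\kappa\ge\beta\rho$.
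\end{IEEEproof}

\section{Conclusion}

For Gaussian CS problems, the LCA makes a bounded number of switches per node on average, converges at a dimension-free speed, and finds the exact support in logarithmic time. This establishes, for random dictionaries, the efficiency of the path observed in~\cite{BRR}. The exponential example shows that the efficiency is not a consequence of good conditioning alone.

The proof gives no closed form for $\kappa$, and its constants are far too large for circuit design. We have not proved a matching lower bound on the time of the last switch. Structured dictionaries, including the union of two bases simulated in~\cite{BRR}, also remain open, since our argument uses the independence and the Gaussian law of the columns.

\appendices

\section{Proof of Theorem~\ref{th:worst}}\label{app:worst}

\begin{IEEEproof}
We use four \emph{driver} nodes $p,p',q,q'$ and further nodes $j=1,\dots,N-4$. For $\theta\in[0,\log2]$ put $f_p=f_{p'}=1$, $f_q=f_{q'}=e^{-\theta}$, and
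\[
f_1=4e^{-\theta}-3,\qquad f_{j+1}=2|f_j|-1=4f_j^+-2f_j-1 .
\]
Then $f_j$ changes sign $2^{j-1}$ times. Write $m\prec j$ if $m$ is a driver or $m<j$. By induction, $f_j=\sum_{m\prec j}w_{jm}f_m^+$ for constants with $w_{jp}=w_{jp'}$ and $w_{jq}=w_{jq'}$.

Let $\mu=\delta/2$ and let $\eps\to0$. In this proof, implied constants may depend on $N,\delta,\lambda$. Give the drivers the scale $s_m=1/\eps$ and the other nodes the scales $s_j=\eps^j$. Let $W$ be the symmetric matrix with
\[
W_{pp'}=\mu,\qquad W_{qq'}=\mu(1-\eps),\qquad W_{jm}=\mu w_{jm}s_j/s_m\quad(m\prec j),
\]
and zeros elsewhere. Then $\norm W\le\mu+O(\eps)\le\delta$, and $\Phi=(I-W)^{1/2}$ has unit-norm columns. Choose $y$ so that the fixed point equals $-1/\eps$ on the drivers and $\lambda$ on the other nodes.

Set $Y_n=e^{(1-\mu)t}(u_n-u_n^*)/s_n$ and $X_n=e^{(1-\mu)t}(a_n-a_n^*)/s_n$. Paired drivers have equal states by symmetry. Consider times $t\le\log2/(\mu\eps)$, up to the first time at which $\max_n|X_n|=\eps^{-1/2}$. Each backward coupling carries a factor $(s_j/s_m)^2\le\eps^2$, so up to errors $O(\eps^{3/2})$,
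\[
\dot Y_p=\mu(X_p-Y_p),\qquad\dot Y_q=\mu((1-\eps)X_q-Y_q),\qquad\dot Y_j=\mu\Big(\sum_{m\prec j}w_{jm}X_m-Y_j\Big).
\]
A driver has velocity at most $-c/\eps$ while its state is in $[-\lambda,\lambda]$. It therefore falls below $-\lambda$ within time $O(\eps)$ and stays there. For the drivers, $X=Y$ from then on, and $X-Y=O(\eps)$ before. Since $Y_p(0)=Y_q(0)=1$, we get $X_p=1+O(\sqrt\eps)$ and $X_q=e^{-\mu\eps t}+O(\sqrt\eps)$. For the other nodes,
\begin{equation}
Y_j(t)=-\lambda\eps^{-j}e^{-\mu t}+\mu\int_0^te^{-\mu(t-s)}\sum_{m\prec j}w_{jm}X_m(s)\,ds+O(\eps^{3/2}).
\label{eq:Yj}
\end{equation}
Thus $u_j=\lambda(1-e^{-t})+O(\sqrt\eps)>-\lambda$, and $X_j=Y_j^+$. The first term of~\eqref{eq:Yj} is negative, so induction on $j$ gives $X_j=O(1)$. The bound $\eps^{-1/2}$ is therefore never reached.

A second induction in~\eqref{eq:Yj} shows that $Y_j(\theta/(\mu\eps))\to f_j(\theta)$ locally uniformly on $(0,\log2]$. For small $\eps$, node $j$ crosses $\lambda$ at least $2^{j-1}$ times. With the drivers, this makes more than $2^{N-4}$ crossings. They are witnessed by finitely many strict inequalities, which persist under small changes of $y$.
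\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:early}}\label{app:early}

\begin{IEEEproof}
Constants may depend on $T$. We work under (P1) and~\eqref{eq:line}. Since $u_n=\Delta_n$, the speed bound follows from~\eqref{eq:cavbound}, with $Y_n=C(1+\norm{\Psi^Tr^{(n)}}_T\mathbf 1_{\mathcal R_n})$. Its second moment is bounded as for $\xi_n$.

Fix a large constant $C_0\ge1$. Call a measurable kernel \emph{admissible} if
\[
|K(t,s)-1|\le C_0(t-s)\qquad(0\le s\le t\le T),
\]
and write $Kf(t)=\int_0^tK(t,s)f(s)\,ds$. Averages of admissible kernels are admissible. By Lemma~\ref{lem:U}(i), $U_{nn}$ is admissible for every gain. Equations~\eqref{eq:line} and~\eqref{eq:resp} therefore give
\begin{equation}
v_n(t)=K\big(d^Tr^{(n)}/\sqrt M\big)(t)+t\,O(\log N/\sqrt N)
\label{eq:vn}
\end{equation}
for an admissible $K$ that depends on $z$ and $z'$.

The first direction is $d=y^{(n)}/\norm{y^{(n)}}$. By~\eqref{eq:apriori}, for a small constant $t_0$ we have $d^Tr^{(n)}/\sqrt M\ge c$ and $K\ge\frac12$ on $[0,t_0]$. So $d$ steers there.

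For the second direction, we must make~\eqref{eq:vn} positive for \emph{all} admissible kernels at once. Consider the available input signals
\[
\mathcal H_R=\{d^Tr(\cdot)/\sqrt M:\norm d\le R\}\subset C[0,T].
\]
We show that these classes are approximately closed under integration against some admissible kernel, and that repeated integration produces the required signal.

\emph{Step 1: every available signal is received by many nodes.} We claim that there is $C_1$, independent of $R$, with the following property. For each $R$ there is $\pi>0$ such that, w.h.p., every $g\in\mathcal H_R$ satisfies $\norm{\xi_n-g}_T\le C_1$ for at least $\pi N$ nodes.

Choose $C_2$ with $\Prob(\norm{\xi_n}_T\le C_2\mid\F_n)\ge\frac12$ on $\mathcal R_n$. Let $\psi$ be $1$-Lipschitz, equal to $1$ on $[0,C_2+2]$ and to $0$ beyond $C_2+3$. By~\eqref{eq:apriori}, $\mathcal H_R$ lies in a fixed compact set, of which we take a finite $1$-net. For $f$ in the net, put
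\[
\chi_n=\psi(\norm{\xi_n-f}_T),\qquad\bar\chi_n=\E[\chi_n\mid\F_n].
\]
Suppose $f$ is within $1$ of $g=d^Tr/\sqrt M$, with $\norm d\le R$. By~\eqref{eq:line}, it is within $2$ of every $d^Tr^{(n)}/\sqrt M$. The set $\mathcal C=\{G:\norm{G^Tr^{(n)}}_T\le C_2\sqrt M\}$ is symmetric and has standard Gaussian measure at least $\frac12$. Moreover, $\chi_n=1$ when $\sqrt M\Phi_n\in d+\mathcal C$. Translation by $d$ multiplies the measure of a symmetric set by at least $e^{-\norm d^2/2}$, since $\cosh\ge1$. Hence $\bar\chi_n\ge\frac12e^{-R^2/2}=:2\pi$ for all $n$.

It remains to show that $N^{-1}\sum_n(\chi_n-\bar\chi_n)\to0$ in $L^2$ for each $f$ in the net. For $m\ne n$, let $r^{(n,m)}$ be the residual with both columns removed. The curve $b=r^{(n)}-r^{(n,m)}$ is $\F_n$-measurable. By~\eqref{eq:cavbound} and~\eqref{eq:apriori}, w.h.p. $\norm b\le C\log N$ and $\norm{\dot b}\le C\sqrt N$ on $[0,T]$. In that case~\eqref{eq:interp} gives
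\[
\E[\norm{\Phi_n^Tb}_T^2\mid\F_n]\le C\log N/\sqrt N .
\]
Replacing $r^{(n)}$ by $r^{(n,m)}$ thus changes the bounded variable $\chi_n-\bar\chi_n$ by $o(1)$ in $L^1$, uniformly in $m$ and $n$. After the replacement it is $\F_m$-measurable, and so uncorrelated with $\chi_m-\bar\chi_m$. All the covariances tend to zero, and the claim follows with $C_1=C_2+4$.

\emph{Step 2: a strongly driven node integrates its input.} In~\eqref{eq:cavity}, let $\hat D$ be $D$ with its $n$th entry replaced by $1$. The vectors $\hat D\Delta$ and $D\Delta$ differ by $(u_n-a_n)e_n$, which has norm at most $\lambda$. Taking the inner product of the first identity in~\eqref{eq:cavity} with $\Phi_n$ gives
\begin{equation}
\Phi_n^Tr=\xi_n-\norm{\Phi_n}^2K_n\xi_n+O(1),\qquad
K_n(t,s)=\frac{\Phi_n^T\Phi\hat D(t)U(t,s)e_n}{\norm{\Phi_n}^2}.
\label{eq:integrate}
\end{equation}
The bound $O(1)$ does not depend on $\xi_n$. The kernel $K_n$ is admissible by Lemma~\ref{lem:U}(i), because $K_n(t,t)=1$.

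Let $g\in\mathcal H_R$ and $A\ge1$. Apply Step 1 to $Ag$, obtaining a set $J$ of at least $\pi N$ nodes, where $\pi$ depends only on $AR$. Averaging~\eqref{eq:integrate} over $J$ gives
\[
g-\frac1{A|J|}\sum_{n\in J}\Phi_n^Tr=Kg+O(1/A)+o(1),
\]
with $K$ admissible. Since $\norm{\sum_{n\in J}\Phi_n}\le C|J|^{1/2}$, the left side belongs to $\mathcal H_{R'}$ for some $R'$ depending only on $R$ and $A$.

Start from $g_0=y^Tr/(\norm y\sqrt M)\in\mathcal H_1$ and repeat this $k$ times. For fixed $k$ and $A$, w.h.p. we obtain admissible kernels $K^1,\dots,K^k$ and a signal
\begin{equation}
g_k=K^k\cdots K^1g_0+O(C^k/A),\qquad g_k\in\mathcal H_{R(k,A)} .
\label{eq:gk}
\end{equation}

\emph{Step 3: repeated integration restores positivity.} We have $g_0(0)\ge c$ and $|g_0(s)/g_0(0)-1|\le C_0s$. For any admissible $K$, the quantity $KK^k\cdots K^1g_0(t)/g_0(0)$ is an integral over $0<s_0<\dots<s_k<t$. These points cut $[0,t]$ into $k+2$ gaps. The integrand has one factor for each gap, and that factor differs from $1$ by at most $C_0$ times the length of the gap.

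The integrand is therefore at most $e^{C_0T}$ in absolute value. It is at least $e^{-2C_0T}$ when every gap is at most $1/(2C_0)$. The fraction of the simplex on which some gap is longer is at most
\[
(k+2)\big(1-1/(2C_0T)\big)^{k+1},
\]
which tends to zero as $k\to\infty$. For a sufficiently large constant $k$, it follows that
\[
KK^k\cdots K^1g_0(t)\ge\tfrac12\,g_0(0)\,e^{-2C_0T}\frac{t^{k+1}}{(k+1)!}\qquad(0\le t\le T).
\]
Now choose $A$ large in~\eqref{eq:gk}. Then $Kg_k\ge c$ on $[t_0,T]$ for every admissible $K$. Normalizing, w.h.p. there is a unit vector $d$ with $K(d^Tr/\sqrt M)\ge c'$ on $[t_0,T]$ for all such $K$, where $c'>0$ is a constant.

This vector depends on all the columns. By~\eqref{eq:line}, however, it shows that w.h.p., for every $n$,
\[
\max_{\norm d=1}\ \inf_{K\text{ admissible}}\ \min_{t_0\le t\le T}K\big(d^Tr^{(n)}/\sqrt M\big)(t)\ge c'/2 .
\]
This optimization problem is $\F_n$-measurable and continuous in $d$. Take a measurable maximizer as the second direction. By~\eqref{eq:vn}, it steers node $n$ on $[t_0,T]$.
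\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:late}}\label{app:late}

\begin{IEEEproof}
We will choose a window length $L\ge1$, then $\eps\le\eps_0/2$, then a time $T_0$, and finally $T$. In the estimates below, $C$ does not depend on these choices once $N$ is large. Take $\eta$ from (P2). The direction for node $n$ is
\[
d=r^{(n)}(T_0)/\norm{r^{(n)}(T_0)} .
\]
Let $\Lambda$ be the active set of $u^{(n)}(T_0)$. It is $\F_n$-measurable and does not contain $n$. All statements below hold w.h.p., simultaneously for all $n$ and all $|z|,|z'|\le\ell_N$.

\emph{Step 1: few nodes are unsettled after time $T_0$.} By Theorem~\ref{th:rate} and~\eqref{eq:line},
\begin{equation}
\norm{u(T_0;z)-u^*}+\norm{\dot u(T_0;z)}+\norm{u^{(n)}(T_0)-u^*}\le C\sqrt Ne^{-cT_0}.
\label{eq:T0}
\end{equation}
We claim that, for large $T_0$ and all $t\ge T_0$,
\begin{equation}
\norm{u(T_0;z)-u^*}+\int_{T_0}^t\norm{\dot u(s;z)}\,ds\le\eta\sqrt{\eps N}.
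\label{eq:trap}
\end{equation}
As long as~\eqref{eq:trap} holds, at most $\eps N$ coordinates deviate from $u^*$ by $\eta$ or more at any time in $[T_0,t]$. By (P2), all but $2\eps N$ nodes then remain in the same linear piece of $T_\lambda$ as at $u^*$. Property (P3), with $c_0$ in place of $2c_0$, survives the change of column. Lemma~\ref{lem:U}(ii) therefore gives
\[
\norm{\dot u(s;z)}\le Ce^{-c_0(s-T_0)}\norm{\dot u(T_0;z)}\qquad(T_0\le s\le t).
\]
For large $T_0$, this and~\eqref{eq:T0} imply~\eqref{eq:trap} with half its right side. By continuity the claim holds for all $t$, and so does the velocity bound of the lemma. Increasing $T_0$ if necessary, \eqref{eq:T0} also shows that $\Lambda$ and $\G_*$ differ in at most $2\eps N$ nodes.

\emph{Step 2: the response is bounded.} In~\eqref{eq:resp}, the gain for $t\ge T_0$ can be taken equal to the indicator of $\G_*$ outside a fixed set of at most $4\eps N$ nodes. Hence
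\begin{equation}
\norm{U(t,s)}\le Ce^{-c_0(t-s)}\qquad(t\ge s\ge T_0).
\label{eq:Ulate}
\end{equation}
Let $g_*=\norm{r^*}/\sqrt M\in[c,C]$. For $t\ge T_0$, both $r(t;z')$ and $r^{(n)}(T_0)$ are within $C\sqrt{\eps N}$ of $r^*$, and $|a_n(t;z')|\le\norm{u^*}_\infty+\sqrt{\eps N}$. Thus
\begin{equation}
|g(t)-g_*|+\norm{\zeta(t)}\le C\sqrt\eps\qquad(t\ge T_0).
\label{eq:force}
\end{equation}
By~\eqref{eq:line} and~\eqref{eq:resp}, $\norm{v(T_0)}$ is bounded in terms of $T_0$. We can therefore choose $T\ge T_0+L$ so that $\norm{v(t)}\le C$ for $t\ge T-L$. Then $|\dot v_n|\le C$, which is the Lipschitz bound of the lemma.

\emph{Step 3: a frozen network gives non-negative feedback.} Fix $t\ge T$. Let $\bar D(s)$ equal $1$ on $\Lambda$, equal $D_{nn}(s)$ at node $n$, and vanish elsewhere. On $[t-L,t]$, let
\[
\dot{\bar v}=(-I+W\bar D)\bar v+g_*e_n,\qquad\bar v(t-L)=0 .
\]
By Lemma~\ref{lem:U}(i), $\norm{\bar v}\le CL$. A subscript $-n$ omits node $n$. Solving for the other nodes gives
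\begin{equation}
\bar v_{-n}(s)=-\int_{t-L}^sb(s-s')D_{nn}(s')\bar v_n(s')\,ds',\qquad b(s)=e^{sH}\Phi_{-n}^T\Phi_n,
\label{eq:others}
\end{equation}
where $H=-I+(I-\Phi_{-n}^T\Phi_{-n})\,\mathrm{diag}(\mathbf 1_\Lambda)$ is $\F_n$-measurable. On $\Lambda$ we have $b_\Lambda(s)=e^{-s\Phi_\Lambda^T\Phi_\Lambda}\Phi_\Lambda^T\Phi_n$. Therefore
\[
\dot{\bar v}_n(s)=-\big[1+(\norm{\Phi_n}^2-1)D_{nn}(s)\big]\bar v_n(s)+\int_{t-L}^s\Sigma(s-s')D_{nn}(s')\bar v_n(s')\,ds'+g_*,
\]
with the kernel
\[
\Sigma(s)=\Phi_n^T\Phi_\Lambda\,e^{-s\Phi_\Lambda^T\Phi_\Lambda}\,\Phi_\Lambda^T\Phi_n\ge0 .
\]
At a first return of $\bar v_n$ to zero, its derivative would be at least $g_*>0$. So $\bar v_n$ stays positive, however node $n$ switches. Then $\dot{\bar v}_n\ge-2\bar v_n+g_*$, and $\bar v_n(t)\ge g_*/3$.

\emph{Step 4: the unsettled nodes change little.} The matrix $D-\bar D$ is supported on a set $J$ of at most $6\eps N$ nodes, with $n\notin J$. This set depends on $\Phi_n$, so we bound all such sets at once. Let
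\[
\Theta=\int_0^L\max_{|J|\le6\eps N}\norm{b_J(s)}\,ds .
\]
For the actual column, given $\F_n$ and on $\mathcal R_n$, the vector $b(s)$ is centered Gaussian with covariance at most $(C/M)I$, by Lemma~\ref{lem:U}(i). Since $\norm{b_J}\le|J|^{1/4}\norm b_4$, we get $\E[\Theta\mid\F_n]\le CL\eps^{1/4}$. Also, $\Theta$ is a $CL$-Lipschitz function of $\Phi_n$. Gaussian concentration and a union bound give $\Theta\le CL\eps^{1/4}$ for all $n$, and the Lipschitz property extends this to all $|z|\le\ell_N$. By~\eqref{eq:others}, $\norm{\bar v_J}\le CL^2\eps^{1/4}$.

The difference $v-\bar v$ solves~\eqref{eq:lin} with the added forcing $W(D-\bar D)\bar v+(g-g_*)e_n+\zeta$, and has norm at most $C$ at time $t-L$. By~\eqref{eq:Ulate} and~\eqref{eq:force},
\[
\norm{v(t)-\bar v(t)}\le C\big(e^{-c_0L}+L^2\eps^{1/4}+\sqrt\eps\big).
\]
Choose $L$ large and then $\eps$ small, so that the right side is at most $g_*/6$. Then $v_n(t)\ge g_*/6\ge c$ for all $t\ge T$, which is the steering inequality.
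\end{IEEEproof}

\end{document}
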